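# A comparison theorem for the Hurst exponents of deep fractional stochastic neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we decide when one Hurst exponent is at least as good as another on every training task, for deep networks driven by fractional Brownian motion whose diffusion is linear in its trainable weights. As the depth grows, $H$ dominates $H'\ne H$ exactly when $H'=1/2$ or $H<H'<1/2$. Thus Brownian noise is the worst choice, rougher noise is always at least as good below $1/2$, and no two persistent exponents are comparable. The proof identifies the infinite depth limit of the training problem and shows that the covariance generating functions of anti-persistent fractional noise form a Loewner chain.

## 1 Introduction

Noise in the layers of a residual network turns training into a stochastic control problem (Archibald et al., 2024). In the fractional stochastic neural networks (FSNNs) of Han and Xu (2026), the noise consists of increments of a fractional Brownian motion (fBm), scaled so that the variance per layer does not depend on the Hurst exponent $H$. Their analysis fixes the depth and $H$, and in their experiments the best exponent changes with the data and the metric. Since their scaling puts all exponents on the same footing, it invites a further question. Can one exponent be at least as good as another on *every* task, once the network is deep and optimally trained?

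The closest results on depth concern either deterministic networks or prescribed random weights. Thorpe and van Gennip (2023) obtain variational limits for deterministic networks with a penalty on the variation of the weights across layers. Marion et al. (2025) and Benning et al. (2026) study large depth at initialisation, the latter with long range dependence. Hairer and Li (2022) show that an fBm with $H>1/3$, modulated by an independent fast mixing Markov process, generates a Markov diffusion. That approximations of noise can create Lie bracket drifts is classical (Sussmann, 1991). For generative models with linear Gaussian structure, Knochenhauer (2026) constructs Brownian counterparts of fractional models. To our knowledge, neither the limit of the FSNN training problem nor an order among the exponents has been determined.

The difficulty is that trained weights are arbitrary sequences, with no stationarity, mixing or regularity in the layer index. Their oscillations resonate with the noise and change both the drift and the covariance. They may also concentrate on a vanishing fraction of the layers. A lower bound on the optimal loss must account for all these possibilities.

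Our contribution has a probabilistic part and a function theoretic part. In the first, we show that the optimal loss converges to the value of a continuous time control problem over an explicit cone $\mathcal K_H$ (Theorem 4.5). This holds for all $H\in(0,1)$, with an arbitrarily small penalty on the accumulated noise when $H>1/2$. In the second, we prove that these cones are nested for $H\le1/2$ (Theorem 5.2). Together with three separating examples, this gives the complete order among the exponents (Theorem 5.4), for which the noise penalty is not needed.

Section 2 collects the analytic tools, and Section 3 defines the training problem and its relaxation. Section 4 proves the depth limit. Section 5 compares the exponents, Section 6 constructs the separating tasks, and Section 7 concludes.

The letter $c$ denotes positive constants independent of the depth $N$ and the weights. We put $h=1/N$ and $t_n=nh$, and $\mathbb D$ is the open unit disc. Time intervals are half open, $I<J$ means that $I$ lies to the left of $J$, and $W_I$ or $F(I)$ is an increment over $I$. A grid interval is identified with its set of layer indices. The norm $\|\cdot\|_p$ is that of $\ell^p$ for sequences and of $L^p$ for random variables.

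## 2 Preliminaries

In this section, we introduce the cone, estimate Wiener integrals over disjoint intervals, and recall an approximation result for rough equations.

### 2.1 The Covariance Generating Function

The normalised increments $\xi_n=h^{-H}(B^H_{t_{n+1}}-B^H_{t_n})$ have unit variance. Their covariance at lag $k\ge1$ is

$$\rho(k)=\tfrac12\big((k+1)^{2H}+(k-1)^{2H}-2k^{2H}\big)=H(2H-1)\int_{-1}^1(1-|r|)(k+r)^{2H-2}\,dr.\tag{1}$$

Thus $\rho$ tends to zero monotonically on $k\ge1$, and is summable if $H\le1/2$. For $z\in\mathbb D$, set

$$g_H(z)=\sum_{k\ge1}\rho(k)z^k,\qquad G_H(z)=1+2g_H(z)=\frac{(1-z)^2}{z}\sum_{k\ge1}k^{2H}z^k.$$

This polylogarithmic form is known; see Chigansky and Kleptsyna (2025). For finitely supported $w,w':\mathbb Z\to\mathbb R^m$, define

$$Q(w)=\sum_nw_nw_n^\top,\qquad M(w,w')=\sum_{k<n}\rho(n-k)\,w_kw_n'^\top,\qquad \|w\|_H^2=\mathbb E\Big|\sum_nw_n\xi_n\Big|^2.$$

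We write $M(w)=M(w,w)$ and $\hat w(\omega)=\sum_n w_ne^{in\omega}$.

**Definition 2.1 (Memory cone).** $\mathcal K_H$ is the closed convex cone of pairs of real $m\times m$ matrices generated by

$$\big(\operatorname{Re}(yy^*),\ \operatorname{Re}(g_H(z)yy^*)\big),\qquad y\in\mathbb C^m,\ z\in\mathbb D.\tag{2}$$

**Lemma 2.2 (Spectral facts).**

(a) $G_H$ extends continuously to $\overline{\mathbb D}\setminus\{1\}$, and $|G_H(z)|\le c|1-z|^{1-2H}$. For $0<|\omega|\le\pi$, both $|G_H(e^{i\omega})|$ and $f_H(\omega):=\operatorname{Re}G_H(e^{i\omega})$ are comparable to $|\omega|^{1-2H}$.

(b) $(Q(w),M(w))\in\mathcal K_H$. If $H\le1/2$, then $\|w\|_H\le c\|w\|_2$. If $H>1/2$, then $\|w\|_2\le c\|w\|_H$ and $|M(w,w')|\le c\|w\|_H\|w'\|_H$.

(c) Finite sums of pairs (2), taken at points $z=e^{i\omega}$ with distinct $\omega\in(0,\pi)$, are dense in $\mathcal K_H$. For $(Q,M)\in\mathcal K_H$, the matrix $Q+M+M^\top$ is positive semidefinite.

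*Proof.* Poisson summation gives, for $\operatorname{Re}\tau>0$,

$$G_H(e^{-\tau})=4\,\Gamma(1+2H)\sinh^2(\tau/2)\sum_{j\in\mathbb Z}(\tau+2\pi ij)^{-1-2H}.$$

At $\tau=-i\omega$ every term, including its prefactor, has argument $\pm\pi(H-1/2)$. This proves (a). In particular $G_H$ belongs to the Hardy class $H^1$, so it is the Poisson integral of its boundary values.

Boundary pairs belong to $\mathcal K_H$ by continuity, and each generator is a Poisson average of them. A boundary pair is unchanged under $(y,\omega)\mapsto(\bar y,-\omega)$, and coinciding frequencies can be perturbed. For a generator, $Q+M+M^\top=\operatorname{Re}G_H(z)\operatorname{Re}(yy^*)\ge0$. This proves (c).

Finally, (b) follows from (a) and the identities

$$Q(w)=\int_{-\pi}^{\pi}\hat w\hat w^*\frac{d\omega}{2\pi},\qquad M(w,w')=\int_{-\pi}^{\pi}g_H(e^{i\omega})\,\hat w\hat w'^*\frac{d\omega}{2\pi},\qquad \|w\|_H^2=\int_{-\pi}^{\pi}f_H|\hat w|^2\frac{d\omega}{2\pi},$$

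since $f_H$ is bounded above for $H\le1/2$ and below for $H>1/2$. ∎

### 2.2 Wiener Integrals over Disjoint Intervals

Let $H>1/2$ and $s=H-1/2$. For a compactly supported step function $\phi$, write

$$\|\phi\|_H^2=\mathbb E\Big|\int\phi\,dB^H\Big|^2=c\int_{\mathbb R}|\hat\phi(\omega)|^2|\omega|^{-2s}\,d\omega.$$

By self-similarity, the step function with value $h^{-H}w_n$ on $[t_n,t_{n+1})$ has norm $\|w\|_H$. The next inequalities are of a type due to Hirschman (1955, 1959), and we include a short proof.

**Lemma 2.3 (Interval inequalities).** For every finite family of disjoint bounded intervals $J$ and all real $a_J$,

$$\sum_J\|\phi1_J\|_H^2\le c\|\phi\|_H^2,\qquad \Big\|\sum_Ja_J\phi1_J\Big\|_H\le c\|a\|_{1/s}\|\phi\|_H.$$

*Proof.* We may take $\phi$ scalar. Put $[\eta]_J^2=\iint_{J^2}|\eta(x)-\eta(x')|^2|x-x'|^{-1-2s}\,dx\,dx'$. Up to a constant, $\|\cdot\|_H$ is dual to $[\cdot]_{\mathbb R}$. Let $r=2/(1-2s)$. The fractional Hardy inequality (Grisvard, 1985, Theorem 1.4.4.4), rescaled to $J$, and Hölder's inequality give

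$$\int_J\frac{\eta(x)^2}{\operatorname{dist}(x,J^c)^{2s}}\,dx\le c\Big([\eta]_J^2+|J|^{-2s}\int_J\eta^2\Big)\le c\big([\eta]_J^2+\|\eta\|_{L^r(J)}^2\big).$$

Separating pairs of points in the same interval from all other pairs, we obtain for $\eta_J\in C_c^\infty(\mathbb R)$

$$\Big[\sum_J\eta_J1_J\Big]_{\mathbb R}^2\le c\sum_J\big([\eta_J]_J^2+\|\eta_J\|_{L^r(J)}^2\big).$$

By the Sobolev inequality $\|\eta\|_{L^r}\le c[\eta]_{\mathbb R}$, the right side is at most $c\sum_J[\eta_J]_{\mathbb R}^2$. If $\eta_J=a_J\eta$, it is at most $c\|a\|_{1/s}^2[\eta]_{\mathbb R}^2$, by Hölder's inequality with $2s+2/r=1$. The two claims are the duals of these bounds. ∎

Let $F^\phi(t)$ be the supremum of $\sum_J\|\phi1_J\|_H^2$ over partitions of $[0,t)$. For $t'<t$ we have

$$\|\phi1_I\|_H^2\le F^\phi(I),\qquad F^\phi(1)\le c\|\phi\|_H^2,\qquad F^\phi(t)^{1/2}-F^\phi(t')^{1/2}\le\|\phi\|_\infty(t-t')^H.\tag{3}$$

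The last bound follows from Minkowski's inequality and $\|\phi1_J\|_H\le\|\phi\|_\infty|J|^H$. When $H\le1/2$, we always take $\phi=0$ and $F^\phi=0$.

### 2.3 Rough Differential Equations

Let $V=(V_1,\dots,V_m)$ with $V_i\in C_b^3(\mathbb R^d;\mathbb R^d)$. Let $Y$ be a path in $C_b^4(\mathbb R^d;\mathbb R^d)$, and let $(W,\mathbb W)$ satisfy Chen's relation

$$\mathbb W_{I\cup J}=\mathbb W_I+\mathbb W_J+W_IW_J^\top\qquad\text{for adjacent }I<J.\tag{4}$$

Define

$$\psi_I(x)=x+Y_I(x)+V(x)W_I+\sum_{i,j}\mathbb W_I^{ij}\,DV_j(x)V_i(x).$$

**Lemma 2.4 (Davie's estimate).** Suppose that $\|Y_I\|\le K|I|$, $|W_I|\le K|I|^{2/5}$ and $|\mathbb W_I|\le K|I|^{4/5}$ on a time interval of length at most $K$. Then the rough equation $dX=dY(X)+V(X)\,d(W,\mathbb W)$ has a unique solution. Along a partition of mesh $\delta$, the composition of the maps $\psi_I$ differs from the terminal value by at most $c_K\delta^{1/5}$, uniformly in the initial point.

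This is due to Davie (2008); see Friz and Hairer (2020, Chapter 8) for drivers in Banach spaces. It follows by telescoping from the local error $c_K|I|^{6/5}$ and the Lipschitz bound on the flow. As in Kelly and Melbourne (2017), the vector field for $Y$ is evaluation at $x$. The iterated integrals involving $Y$ are $O(|I|^{7/5})$ and are absorbed in the local error.

## 3 Fractional Stochastic Neural Network and Its Relaxation

### 3.1 Forward Dynamics and Training Problem

We consider the network of Han and Xu (2026) with deterministic parameters, a general trainable drift, and a diffusion that is linear in its weights:

$$X_{n+1}=X_n+h\,b(X_n,\theta_n)+\sqrt h\,V(X_n)u_n\,\xi_n,\qquad X_0=x_0.\tag{5}$$

Here $\theta_n\in\Theta$ and $u_n\in\mathbb R^m$. Dependence on the layer can be included through a state coordinate with drift one. Throughout, $w_n=\sqrt h\,u_n$.

**Definition 3.1 (Task).** A task consists of dimensions $d,m$ and the following data:

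- a nonempty set $\Theta$, drifts $b(\cdot,\theta)$ bounded in $C_b^4$ uniformly in $\theta$, and fields $V_1,\dots,V_m\in C_b^3$;
- an input and label $(x_0,Z)$, independent of the noise;
- a bounded measurable loss $\Phi(x,Z)$, Lipschitz in $x$ uniformly in the label;
- a bounded function $\ell:\Theta\to\mathbb R$, and constants $\lambda>0$ and $\kappa\ge0$.

The training cost is

$$J_N(\theta,u)=\mathbb E\,\Phi(X_N,Z)+h\sum_{n<N}\big(\ell(\theta_n)+\lambda|u_n|^2\big)+\kappa\|w\|_H^2.$$

The last term is an optional penalty on the variance of the accumulated noise. Fix any radii $R_N\to\infty$ with $R_N=o(\sqrt N)$, so that each layer makes a small update. The optimal loss is

$$\mathsf v_N(H)=\inf\{J_N(\theta,u):\ \theta_n\in\Theta,\ |u_n|\le R_N\}.$$

### 3.2 The Relaxed Problem

**Definition 3.2 (Relaxed control).** A relaxed control consists of deterministic step functions $\theta(t)\in\Theta$, $(Q(t),M(t))\in\mathcal K_H$ and $\phi(t)\in\mathbb R^m$ on $[0,1)$, with $\phi=0$ if $H\le1/2$. With $A=Q+M+M^\top$, its state equation is

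$$dX=\Big(b(X,\theta)+\sum_{i,j}M_{ij}\,DV_j(X)V_i(X)\Big)dt+V(X)\,dW,\qquad dW=A^{1/2}dB+\phi\,dB^H,\tag{6}$$

where $B$ is an $m$-dimensional Brownian motion independent of $B^H$. Its cost is

$$\mathbb E\,\Phi(X_1,Z)+\int_0^1\big(\ell(\theta)+\lambda\operatorname{tr}Q\big)\,dt+\kappa\,\mathbb E|W_1|^2.$$

The infimum of this cost is $\mathsf v(H)$.

Integrals against $B$ are Itô integrals, and those against $B^H$ are Young integrals. We read (6) pathwise as a rough equation, as specified in Section 4.1. This gives the usual solution (Friz and Hairer, 2020, Chapter 9; Neuenkirch and Shalaiko, 2015).

**Remark 3.3 (Meaning of the cone).** The cone records the effect of oscillating weights, much as the H-measures of Tartar (1990) do in homogenisation. For example, $u_n=\sqrt2(\cos n\omega,\sin n\omega)$ corresponds to $y=(1,i)$ and $z=e^{i\omega}$. The single scalar noise then produces two independent Brownian motions of variance $f_H(\omega)$, together with the drift

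$$\operatorname{Re}g_H(z)\,(DV_1V_1+DV_2V_2)+\operatorname{Im}g_H(z)\,[V_1,V_2].$$

A comparison of exponents must therefore control the complex function $g_H$, and not only the spectral density.

## 4 The Depth Limit

This section reduces the comparison of outputs to the comparison of two matrix valued moments. We then match these moments between networks and relaxed controls.

### 4.1 Drivers

We attach a *driver* $(Y,W,\mathbb W)$ to each network and each relaxed control. Layer parameters are regarded as step functions of time. In both cases $Y_t=\int_0^tb(\cdot,\theta(r))\,dr$, and $\mathbb W^0_I=\int_I(W_t-W_{\inf I})\,dW_t^\top$.

For a relaxed control, $W$ is given by (6) and $\mathbb W_I=\mathbb W_I^0+\int_IM\,dt$. The rough equation is then (6).

For a network, $W$ has grid increments $w_n\xi_n$. If $H\le1/2$, we interpolate linearly. If $H>1/2$, we take $W=\int\phi\,dB^H$ with $\phi=h^{-H}w_n$ on $[t_n,t_{n+1})$. Following the device of Kelly (2016), put

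$$\mathbb W_I=\mathbb W_I^0-\tfrac12\int_Iu(t)u(t)^\top\xi_{\lfloor Nt\rfloor}^2\,dt.\tag{7}$$

Within a grid step $W$ moves along a line, so $\mathbb W$ vanishes on that step. The map $\psi_I$ for the step is therefore exactly the layer (5). By (4), $\mathbb E\mathbb W_I=M(w1_I)$ on grid intervals.

In both cases,

$$\mathbb E\,W_IW_I^\top=Q_I+\mathbb E\mathbb W_I+(\mathbb E\mathbb W_I)^\top,\tag{8}$$

where $Q_I=\int_IQ\,dt$ for a relaxed control, and $Q_I=Q(w1_I)$ for a network and a grid interval.

A *clock* is a continuous function $F$ on $[0,1]$ with $F(0)=0$ and $F(I)\ge|I|$. The mesh of a family of intervals is henceforth $\max_J F(J)$. We write $\langle U\rangle=U-\mathbb EU$.

**Definition 4.1 (Regular sequence).** A sequence of drivers is regular for clocks $F_N$ if $F_N(1)$ is bounded and

$$\|W_I\|_2^2+\|\mathbb W_I\|_2\le cF_N(I),\qquad \lim_{\delta\downarrow0}\limsup_N\sup_{\mathcal P}\Big\|\sum_{J\in\mathcal P}\langle\mathbb W_J\rangle\Big\|_2=0.\tag{9}$$

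The supremum is over finite families of disjoint intervals of mesh at most $\delta$.

By adding clocks, two regular sequences can be given common clocks.

**Lemma 4.2 (Comparison of outputs).** Let two sequences of drivers be regular for common clocks, with $\sup_t\|Y_t-\tilde Y_t\|\to0$. Suppose that there are partitions $\mathcal P_N$ of vanishing mesh such that

$$\mathbb E\,W_IW_I^\top-\mathbb E\,\tilde W_I\tilde W_I^\top\to0,\qquad \mathbb E\mathbb W_I-\mathbb E\tilde{\mathbb W}_I\to0,$$

uniformly over intervals with endpoints in $\mathcal P_N$. Then $\mathbb E\Phi(X_1,Z)-\mathbb E\Phi(\tilde X_1,Z)\to0$. Either solution may be replaced by the composition of its maps $\psi_I$ along partitions of vanishing mesh.

*Proof.* Reparametrise time by $F_N$. The variables $W_I,\mathbb W_I$ lie in Wiener chaoses of order at most two, so all their moments are controlled by (9). Kolmogorov's criterion for rough paths (Friz and Hairer, 2020, Theorem 3.1) shows that the constants $K$ in Lemma 2.4 are tight. This justifies the replacement in the last sentence of the lemma.

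Fix $\delta>0$ and coarsen $\mathcal P_N$ to a partition $\mathcal Q_N$ of mesh at most $\delta$ and bounded cardinality. By Lemma 2.4, replacing the solutions by the compositions along $\mathcal Q_N$ causes an error that vanishes in probability as $\delta\to0$, uniformly in large $N$. These compositions are Lipschitz in $(Y_I,W_I,\mathbb W_I)_{I\in\mathcal Q_N}$ on bounded sets, uniformly in $x_0$. It therefore suffices to show that the Prokhorov distance between the two laws of $(W_I,\mathbb W_I)_{I\in\mathcal Q_N}$ tends to zero.

Refine $\mathcal Q_N$, using points of $\mathcal P_N$, to a partition of mesh at most $\delta'$ and bounded cardinality. Summing over its intervals inside $I$, we obtain from (4)

$$\mathbb W_I=\mathbb E\mathbb W_I+\sum_{J<J'}\langle W_JW_{J'}^\top\rangle+\sum_J\langle\mathbb W_J\rangle.$$

The last sum is negligible as $N\to\infty$ and then $\delta'\to0$, by (9). Relation (4) also expresses each $\mathbb EW_JW_{J'}^\top$ with $J<J'$ through values of $\mathbb E\mathbb W$. The centred Gaussian vectors $(W_J)$ and $(\tilde W_J)$ thus have bounded dimension and bounded covariances whose difference tends to zero. The claim follows. ∎

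### 4.2 Uniform Estimates

We use the following condition on a sequence of networks:

$$\sup_N\big(\|w\|_2+\|w\|_H\big)<\infty,\qquad \|w\|_\infty\to0.\tag{10}$$

**Lemma 4.3 (Regularity).**

(a) Networks satisfying (10) are regular for the clocks $F(I)=|I|+\int_I|u|^2dt+F^\phi(I)$, and their grids have vanishing mesh.

(b) Relaxed controls for which $\|\phi\|_H+\int_0^1(|Q|+|M|)\,dt$ is bounded are regular for the clocks $F(I)=|I|+\int_I(|Q|+|M|)\,dt+F^\phi(I)$.

*Proof.* Continuity and boundedness of the clocks, and the assertion on the grids, follow from (3).

Set $q=1/(H-1/2)>2$ if $H>1/2$, and $q=\infty$ otherwise. We first show that, for disjoint $J\subset I$,

$$\Big\|\sum_Ja_JW_J\Big\|_2\le c\|a\|_qF(I)^{1/2},\qquad |\mathbb E\mathbb W^0_I|\le cF(I).\tag{11}$$

For linear interpolation, let $l_n\in[0,1]$ be the fraction of step $n$ lying in $I$. Both bounds follow from

$$\sum_{k,n}l_kl_n|w_k||w_n||\rho(n-k)|\le c\sum_nl_n|w_n|^2=c\int_I|u|^2dt.$$

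For the Brownian part, the first bound is the Itô isometry, and all iterated integrals involving $B$ have mean zero. For the fractional part, the first bound is Lemma 2.3 applied to $\phi1_I$. Its contribution to the mean is

$$H(2H-1)\iint_{t',t\in I,\ t'<t}\phi(t')\phi(t)^\top(t-t')^{2H-2}\,dt'\,dt.$$

This is bounded by $c\|\phi1_I\|_H^2$, because the Fourier transform of $t_+^{2H-2}$ has modulus $c|\omega|^{1-2H}$. This proves (11).

Now let the intervals $J\subset I$ have mesh at most $\delta F(I)$, with $\delta\le1$, and put $\epsilon=(1-2/q)/4$. Given $\|a\|_2=1$, split its entries at modulus $\delta^{1/4}$. The large entries have $\ell^1$ norm at most $\delta^{-1/4}$, and $\|W_J\|_2\le c(\delta F(I))^{1/2}$. The small entries have $\ell^q$ norm at most $\delta^\epsilon$. Hence $\|\sum_J a_JW_J\|_2\le c\delta^\epsilon F(I)^{1/2}$.

The covariance matrix $\Sigma$ of $(W_J^i)_{J,i}$ thus has operator norm at most $c\delta^{2\epsilon}F(I)$. Its trace is at most $cF(I)$, so

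$$\|\Sigma\|_{\rm HS}\le c\delta^\epsilon F(I).\tag{12}$$

In the manner of Christ and Kiselev (2001), bisect each $J$ into $J^-<J^+$ of equal clock length. Then

$$\sum_J\langle\mathbb W_J^0\rangle=\sum_J\langle\mathbb W^0_{J^-}+\mathbb W^0_{J^+}\rangle+\sum_J\langle W_{J^-}W_{J^+}^\top\rangle.$$

By Wick's formula and the Cauchy–Schwarz inequality, the $L^2$ norm of the last sum is at most a constant times the Hilbert–Schmidt norm in (12) for the family of halves. We iterate the bisection. For a fixed driver the first sum on the right tends to zero, since the Riemann sums for $\mathbb W^0$ converge in $L^2$. Summing a geometric series gives

$$\Big\|\sum_J\langle\mathbb W_J^0\rangle\Big\|_2\le c\delta^\epsilon F(I).$$

Taking first the single interval $J=I$ and then $I=[0,1)$ proves (9) for $\mathbb W^0$.

The correction $\int_IM\,dt$ is deterministic and bounded by $F(I)$. The correction in (7) has $L^2$ norm at most $c\int_I|u|^2dt$. Its sum over any disjoint intervals has variance at most $\sum_{k,n}|w_k|^2|w_n|^2\rho(n-k)^2$. This tends to zero by (10), since $\rho(k)\to0$. ∎

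### 4.3 Frequency Splitting

The next lemma separates the part of the weights that retains memory from the part that produces independent increments.

**Lemma 4.4 (Splitting).** Assume (10). Along a subsequence, $w=w^\flat+w^\sharp$, where both parts satisfy (10), $\|w^\flat\|_2\to0$, and

$$\varepsilon_N:=\sup_I\big(|M(w^\sharp1_I,w^\flat1_I)|+|M(w^\flat1_I,w^\sharp1_I)|\big)+\sup_{I<J}|M(w^\sharp1_I,w^\sharp1_J)|\to0.$$

The suprema are over grid intervals. If $H\le1/2$, one can take $w^\flat=0$.

*Proof.* If $H\le1/2$, it suffices to note that, for $I<J$ and every $L$,

$$|M(w1_I,w1_J)|\le L^2\|w\|_\infty^2+\|w\|_2^2\sum_{k>L}|\rho(k)|.$$

Let $H>1/2$ and $s=H-1/2$. Extend $w$ by zero, fix an integer $L$, and put

$$w_n^\flat=\frac1L\sum_{j=0}^{L-1}w_{n-j},\qquad \zeta_n=\sum_{j=0}^{L-1}\Big(1-\frac{j+1}L\Big)w_{n-j}.$$

Then $w^\sharp:=w-w^\flat=\nabla\zeta$, where $\nabla\zeta_n=\zeta_n-\zeta_{n-1}$. Both parts satisfy (10) uniformly in $L$, and so do their restrictions to intervals, by Lemma 2.3. For fixed $L$, $\|\zeta\|_2$ is bounded and $\|\zeta\|_\infty\to0$.

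Write $\rho_+=\rho1_{\{k\ge1\}}$. We claim that, for $w'\in\{w^\flat,w^\sharp\}$ and uniformly in $I,J$,

$$M(w^\sharp1_I,w'1_J)=\sum_{n\in I\cap J}(\rho_+*w^\sharp)_n\,w_n'^\top+o(1).\tag{13}$$

Indeed, $w^\sharp1_I-\nabla(\zeta1_I)$ has at most two nonzero entries, each bounded by $\|\zeta\|_\infty$. Its contribution is $o(1)$ by Lemma 2.2(b). Next, $\rho_+*\nabla(\zeta1_I)=e*(\zeta1_I)$, where $e=\nabla\rho_+$ is summable by monotonicity. Truncating $e$ at lag $R$ gives

$$\|e*(\zeta1_I)-1_I(e*\zeta)\|_2\le2\sqrt R\,\|e\|_1\|\zeta\|_\infty+2\|\zeta\|_2\sum_{k>R}|e_k|.$$

Letting $N\to\infty$ and then $R\to\infty$ proves (13).

By (13), the last supremum in $\varepsilon_N$ tends to zero, and

$$|M(w^\sharp1_I,w^\flat1_I)|\le\|\rho_+*w^\sharp\|_2\|w^\flat\|_2+o(1).$$

The other cross term is treated in the same way with the reflected kernel.

Pass to a subsequence along which the measures $\nu_N=f_H|\hat w|^2d\omega$ converge weakly to a finite measure $\nu$ on $[-\pi,\pi]$. The multiplier $m_L$ of the moving average satisfies $|m_L|\le\min(1,\pi/|L\omega|)$ and $|1-m_L|\le\min(2,|L\omega|)$. Lemma 2.2(a) gives

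$$\|w^\flat\|_2^2\le cL^{-2s},\qquad \|\rho_+*w^\sharp\|_2^2\le cL^{2s}\int\eta(L\omega)\,\nu_N(d\omega),$$

where $\eta(x)=|x|^{-2s}\min(1,x^2)$. This function is bounded and continuous, and vanishes at zero and at infinity. Hence $\int\eta(L\omega)\,\nu(d\omega)\to0$ as $L\to\infty$. Let $L=L_N\to\infty$ sufficiently slowly, and restrict both parts to $0\le n<N$. ∎

### 4.4 Limit Theorem

**Theorem 4.5 (Limit of the optimal loss).** For every task and every $H\in(0,1)$,

$$\limsup_{N\to\infty}\mathsf v_N(H)\le\mathsf v(H).$$

If $H\le1/2$ or $\kappa>0$, then $\mathsf v_N(H)\to\mathsf v(H)$.

*Proof.* **Upper bound.** Fix a relaxed control. By Lemmas 4.2 and 4.3(b), its cost depends continuously on the finitely many values of $(Q,M)$. By Lemma 2.2(c), we may assume that on each interval of constancy

$$(Q,M)=\sum_r\big(\operatorname{Re}(y_ry_r^*),\ \operatorname{Re}(g_H(e^{i\omega_r})y_ry_r^*)\big),$$

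with distinct $\omega_r\in(0,\pi)$. For $t_n$ in that interval, choose

$$\theta_n=\theta(t_n),\qquad u_n=o_n+h^{H-1/2}\phi(t_n),\qquad o_n=\sqrt2\sum_r\operatorname{Re}(y_re^{-in\omega_r}).$$

These weights are bounded, hence admissible for large $N$. For each fixed $j\ge0$, summation of geometric series gives, uniformly over grid intervals,

$$h\sum_{k,\,k+j\in I}o_ko_{k+j}^\top=\int_I\sum_r\operatorname{Re}(e^{ij\omega_r}y_ry_r^*)\,dt+o(1).$$

The partial sums of $(o_n)$ are bounded and $\rho$ is monotone. Summation by parts therefore shows that lags $j\ge L$ contribute at most $c|\rho(L)|$ to $M(\sqrt h\,o1_I)$. Since $\sum_{j\ge1}\rho(j)e^{ij\omega_r}$ converges to $g_H(e^{i\omega_r})$, we get $M(\sqrt h\,o1_I)=\int_IM\,dt+o(1)$.

If $H>1/2$, the same summation by parts bounds the cross terms between $o$ and $\phi$ by $ch^{H-1/2}$. The sequence $h^H\phi(t_n)$ tends to zero in $\ell^2$. Its own contribution to $M(w1_I)$ converges, uniformly in $I$, to the double integral in the proof of (11), by dominated convergence.

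Thus the values of $Q_I$ and $\mathbb E\mathbb W_I$ for the networks approach those of the relaxed control uniformly. By (8), so do the covariances, and (10) holds. Lemmas 4.2 and 4.3 give convergence of the expected loss. The remaining terms of the cost converge directly.

**Lower bound.** Take a subsequence realising $\liminf_N\mathsf v_N(H)$, and networks whose costs are within $o(1)$ of $\mathsf v_N(H)$. Comparison with $u=0$ bounds $\|w\|_2$. The norm $\|w\|_H$ is bounded by Lemma 2.2(b) if $H\le1/2$, and by the cost if $\kappa>0$. Also $\|w\|_\infty\le R_N/\sqrt N\to0$. Thus Lemma 4.4 applies.

Let $F_N$ be the sum of the network clocks for $w$, $w^\flat$ and $w^\sharp$. Choose grid partitions $\mathcal P_N$ whose mesh tends to zero so slowly that $\varepsilon_N\,\#\mathcal P_N\to0$. Define a relaxed control with the same $\theta$ by

$$(Q,M)=|J|^{-1}\big(Q(w^\sharp1_J),M(w^\sharp1_J)\big)\ \text{ on }J\in\mathcal P_N,\qquad \phi=h^{-H}w_n^\flat\ \text{ on }[t_n,t_{n+1}).$$

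It is admissible by Lemma 2.2(b). Lemma 4.3(a) for $w^\sharp$ gives $\int_J(|Q|+|M|)\,dt\le cF_N(J)$. These relaxed controls are therefore regular, and $\mathcal P_N$ has vanishing mesh for their clocks too.

Uniformly over $I$ with endpoints in $\mathcal P_N$, Lemma 4.4 gives

$$Q(w1_I)=\int_IQ\,dt+o(1),\qquad M(w1_I)=M(w^\flat1_I)+\int_IM\,dt+o(1).$$

For the relaxed control, $\mathbb E\mathbb W_I=M(w^\flat1_I)+\frac12Q(w^\flat1_I)+\int_IM\,dt$, and the middle term is $o(1)$. By (8) and Lemma 4.2, its cost differs from that of the network by $o(1)$. Hence $\mathsf v(H)\le\liminf_N\mathsf v_N(H)$. ∎

**Remark 4.6 (Loss of memory).** For $H\le1/2$, including $H\le1/4$, equation (6) is an ordinary Itô equation. The limit problem is Markovian, and the exponent enters only through the cone.

## 5 Comparison of Hurst Exponents

We now show that the sets $G_H(\mathbb D)$ shrink as $H$ increases to $1/2$. We use Loewner's criterion (Pommerenke, 1975, Chapter 6), and the work lies in verifying its positivity hypothesis.

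### 5.1 Subordination

In this subsection $a=2H\in(0,1)$ and $G=G_{a/2}$. With $c_a=a/\Gamma(1-a)$, define on $(0,\infty)$ the probability measure

$$\mu_a(dt)=c_a(1-e^{-t})\,t^{-1-a}\,dt.$$

The formula $k^a=c_a\int_0^\infty(1-e^{-kt})t^{-1-a}dt$ gives $(k+1)^a-k^a=\int e^{-kt}\mu_a(dt)$. This is a form of the complete monotonicity discussed by Mishura et al. (2022). Consequently,

$$G(z)=\int\frac{1-z}{1-e^{-t}z}\,\mu_a(dt).\tag{14}$$

**Lemma 5.1 (Loewner equation).** There is a function $p_a(z)$, jointly continuous and holomorphic in $z\in\mathbb D$, such that

$$\partial_aG=-z\,p_a\,\partial_zG,\qquad \operatorname{Re}p_a>0.$$

*Proof.* Put $P_t(z)=(e^t-z)^{-1}$, so that $(1-e^{-t}z)^{-1}=e^tP_t=1+zP_t$. We represent both derivatives of $G$ as integrals of $P_t$ against a common measure. All the integrals below are continuous on $\overline{\mathbb D}\setminus\{1\}$.

Define $t_0$ by $\log t_0=\partial_a\log c_a$. Then $\partial_a\mu_a=\log(t_0/t)\,\mu_a$, a signed measure of total mass zero. From (14),

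$$\partial_aG=z(1-z)D,\qquad D=\int P_t\log(t_0/t)\,\mu_a(dt).\tag{15}$$

The zero mass gives two further identities. First, since $zP_t=e^tP_t-1$,

$$(1+z)D=\int(1+e^t)P_t\log(t_0/t)\,\mu_a(dt).\tag{16}$$

Second, subtracting $P_{t_0}$ from $P_t$ in (15),

$$D=P_{t_0}\int P_t\,(e^{t_0}-e^t)\log(t_0/t)\,\mu_a(dt).\tag{17}$$

The weight multiplying $P_t$ in (17) is positive for $t\ne t_0$.

For $k\ge1$ we have $-2\rho(k)=\int_0^\infty e^{-kt}\gamma(t)\,dt$, where $\gamma(t)=4c_a\sinh^2(t/2)\,t^{-1-a}$. Since $\gamma(0+)=0$ and $e^{-t}\gamma(t)\to0$ at infinity, integration by parts gives $-2k\rho(k)=\int_0^\infty e^{-kt}\gamma'(t)\,dt$. Hence

$$S:=-\partial_zG=\int P_t\,\sigma(dt),\qquad \sigma(dt):=\gamma'(t)\,dt=(1+e^t)\chi(t)\,\mu_a(dt),$$

where

$$\chi(t)=1-(1+a)\frac{\tanh(t/2)}t.$$

The function $\chi$ is increasing and at least $(1-a)/2$. Thus (16) becomes

$$(1+z)D=\int P_t\,r(t)\,\sigma(dt),\qquad r(t)=\frac{\log(t_0/t)}{\chi(t)}.$$

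The function $r$ decreases strictly to zero on $(0,t_0]$ and is negative afterwards.

On $\overline{\mathbb D}$ we have $\operatorname{Re}P_t\ge(1+e^t)^{-1}$ and $|(1-z)P_t|\le1$. Therefore $\operatorname{Re}S\ge(1-a)/2$, and

$$p_a=(1-z)D/S$$

is bounded and holomorphic in $\mathbb D$. It satisfies the required equation. By the Poisson formula and conjugation symmetry, it remains to prove $\operatorname{Re}p_a>0$ at $z=e^{i\omega}$ with $0<\omega<\pi$. There $1-z=-i\tan(\omega/2)(1+z)$, so we must show

$$\operatorname{Im}\frac{(1+z)D}S>0.\tag{18}$$

The angle $\vartheta(t)=\arg P_t(e^{i\omega})$ decreases strictly from $(\pi-\omega)/2$ to $0$. Hence $\arg S=\vartheta(t_1)$ for some $t_1\in(0,\infty)$.

Suppose that $t_1\le t_0$. Both $\operatorname{Im}(P_t/S)$ and $r(t)-r(t_1)$ have the sign of $t_1-t$. Since $\int\operatorname{Im}(P_t/S)\,\sigma(dt)=0$,

$$\operatorname{Im}\frac{(1+z)D}S=\int\operatorname{Im}(P_t/S)\,\big(r(t)-r(t_1)\big)\,\sigma(dt)>0.$$

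Suppose instead that $t_1>t_0$. By (17), $\arg D=\vartheta(t_0)+\vartheta(t_2)$ for some $t_2\in(0,\infty)$. Therefore

$$\arg\frac{(1+z)D}S=\frac\omega2+\big(\vartheta(t_0)-\vartheta(t_1)\big)+\vartheta(t_2)\in\Big(0,\pi-\frac\omega2\Big).$$

This proves (18) in both cases. ∎

**Theorem 5.2 (Nested cones).** If $0<H<H'\le1/2$, then $G_{H'}(\mathbb D)\subset G_H(\mathbb D)$, and $\mathcal K_{H'}\subset\mathcal K_H$ for every $m$. Moreover, for $H\le 1/2$ we have $\sup_{\mathbb D}\operatorname{Re}G_H=G_H(-1)$, and this number is strictly decreasing in $H$.

*Proof.* If $H'=1/2$, then $G_{H'}\equiv1=G_H(0)$. Otherwise fix $z\in\mathbb D$ and solve $d\zeta/da=\zeta\,p_a(\zeta)$ backwards from $\zeta(2H')=z$. Since $\operatorname{Re}p_a>0$, the solution stays in $\{|\zeta|\le|z|\}$ and exists down to $a=2H$. By Lemma 5.1, $G_{a/2}(\zeta(a))$ is constant. Hence $G_{H'}(z)=G_H(\zeta(2H))$, and every generator of $\mathcal K_{H'}$ is a generator of $\mathcal K_H$.

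The integrand in (14) maps $\mathbb D$ onto the disc with diameter $(0,2/(1+e^{-t}))$, and takes the right endpoint at $z=-1$. This identifies the supremum and gives $G_H(-1)>1$ for $H<1/2$. Finally, $\partial_aG(-1)=-2D(-1)<0$ by (15) and (17). ∎

### 5.2 Main Theorem

**Definition 5.3 (Domination).** The exponent $H$ *dominates* $H'$ if, for every task,

$$\limsup_{N\to\infty}\big(\mathsf v_N(H)-\mathsf v_N(H')\big)\le0.$$

**Theorem 5.4 (Order of the Hurst exponents).** Let $H,H'\in(0,1)$ be distinct. Then $H$ dominates $H'$ if and only if

$$H'=\tfrac12\qquad\text{or}\qquad H<H'<\tfrac12.\tag{19}$$

If (19) fails, there is a task with $m=1$ and $\kappa=0$ for which

$$\liminf_{N\to\infty}\mathsf v_N(H)>\limsup_{N\to\infty}\mathsf v_N(H').\tag{20}$$

*Proof.* Assume (19). If $H'=1/2$, the generators with $z=0$ show that $\mathcal K_{H'}\subset\mathcal K_H$. In the other case this inclusion is Theorem 5.2. A relaxed control for $H'\le1/2$ has $\phi=0$. It is therefore a relaxed control for $H$, with the same equation and the same cost. Theorem 4.5 yields

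$$\limsup_N\mathsf v_N(H)\le\mathsf v(H)\le\mathsf v(H')=\lim_N\mathsf v_N(H').$$

If (19) fails, then $H'<H\le1/2$, or $H'<1/2<H$, or $H'>1/2$. Tasks E1, E2 and E3 below give (20) in these three cases. ∎

**Corollary 5.5 (Monotonicity).** For every task, $\lim_N\mathsf v_N(H)$ is nondecreasing on $(0,1/2]$. For every $H\ne1/2$, the limiting upper value of the optimal loss is at most the Brownian value on all tasks, and is strictly smaller on some task.

*Proof.* Combine Theorems 4.5 and 5.4, applying (20) with the Brownian exponent in the first position. ∎

## 6 Separating Tasks

In all three tasks $m=1$, $x_0=0$, $\ell=0$ and $\kappa=0$. The drift is fixed and there is no label.

### 6.1 E1: Producing Variance

Let $H'<H\le1/2$. Take $d=1$, $b=0$, $V=1$, $\Phi(x)=\cos x$ and $\lambda=1/4$. By Lemma 2.2(c) and Theorem 5.2, every element of the cone satisfies $0\le A\le G_H(-1)Q$, and the upper bound is attained. The output of (6) is centred Gaussian with variance $\int_0^1A\,dt$. Hence

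$$\mathsf v(H)=\min_{\tau\ge0}\Big\{e^{-\tau/2}+\frac\tau{4G_H(-1)}\Big\}=x_H(1-\log x_H),\qquad x_H=\frac1{2G_H(-1)}\le\frac12.$$

This is strictly increasing in $H$, and Theorem 4.5 gives (20).

### 6.2 E2: Moving without Spreading

Let $H'<1/2<H$. Take $d=2$, $b=0$, and

$$V(x)=(1,\sin x^1),\qquad \Phi(x)=\min\{1,|x-(0,-\tfrac12)|\}.$$

For $H'$, Lemma 2.2(a) gives $g_{H'}(z)\to-1/2$ as $z\to1$. Thus $(Q,M)=(1,-1/2)$ is admissible. It has $A=0$ and $X_1=(0,-1/2)$, so $\limsup_N\mathsf v_N(H')\le\lambda$.

For $H$, apply Taylor's formula to $\cos X_n^1$ in each layer. Together with Lemma 2.2(b), this gives

$$\mathbb E\big|X_N^2+\cos X_N^1-1\big|\le\tfrac12\|w\|_2^2\le c\operatorname{Var}(X_N^1),$$

where superscripts denote coordinates. Suppose that $\mathbb E\Phi(X_N)\to0$ along some sequence of networks. Then the centred Gaussian variable $X_N^1$ tends to zero in probability, so its variance tends to zero. The inequality forces $X_N^2\to0$ in probability, which contradicts $\mathbb E\Phi(X_N)\to0$. Therefore $\mathbb E\Phi(X_N)\ge c_0>0$ for all depths and weights. The choice $\lambda=c_0/2$ gives (20).

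### 6.3 E3: Reproducing a Power Law

Let $H'>1/2$ and $H\ne H'$. Choose a countable family $\{\chi_j\}\subset C_b^\infty(\mathbb R)$ that is closed under addition and contains $1$ as well as dense subsets of $C_c^\infty(0,1/3)$ and $C_c^\infty(2/3,1)$. Put $\tau_j=\operatorname{Var}\int_0^1\chi_j\,dB^{H'}$.

The $k$th task has state $(x^0,\dots,x^k)$, weight decay $\lambda=1$, and

$$b=(1,0,\dots,0),\qquad V=\big(0,\chi_1(x^0),\dots,\chi_k(x^0)\big),$$

$$\Phi(x)=\sum_{j=1}^k\big(\cos(\sqrt2\,x^j)-2e^{-\tau_j/2}\cos x^j+e^{-\tau_j}\big).$$

The outputs $X_N^j=\sum_n\chi_j(t_n)w_n\xi_n$ are centred Gaussian, so

$$\mathbb E\Phi(X_N)=\sum_{j=1}^k\big(e^{-\operatorname{Var}(X_N^j)/2}-e^{-\tau_j/2}\big)^2.$$

For $H'$, the relaxed control $Q=M=0$, $\phi=1$ has cost zero. Thus $\mathsf v_N(H')\to0$ for every $k$.

Suppose that (20) fails for every $k$. A diagonal choice gives networks with exponent $H$ and depths tending to infinity such that

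$$\|w\|_2\to0,\qquad \operatorname{Var}\sum_n\chi_j(t_n)w_n\xi_n\to\tau_j\quad\text{for all }j.\tag{21}$$

Taking $\chi_j=1$ gives $\|w\|_H\to1$. For $H\le1/2$, this contradicts Lemma 2.2(b).

Let $H>1/2$. By the Cauchy–Schwarz inequality in the frequency domain,

$$\Big|\sum_{n<L}w_n\Big|^2\le c\|w\|_H^2\int_{-\pi}^\pi\min(L^2,\omega^{-2})\,|\omega|^{2H-1}d\omega\le cL^{2-2H}.$$

The measures $\Lambda_N=h^{1-H}\sum_nw_n\delta_{t_n}$ therefore have uniformly bounded primitives. Along a subsequence these primitives converge weak-$*$ in $L^\infty$. Hence $\Lambda_N\to\Lambda$ and $\Lambda_N\otimes\Lambda_N\to\Lambda\otimes\Lambda$ as distributions.

By (1), $\rho(n-n')=h^{2-2H}K_h(t_n-t_{n'})$ for $n>n'$, where

$$K_h(x)=H(2H-1)\int_{-1}^1(1-|r|)(x+hr)^{2H-2}\,dr.$$

On $[1/3,1]$ these kernels converge, with all derivatives, to $H(2H-1)x^{2H-2}$. Polarise (21), using one test function supported in $(0,1/3)$ and one in $(2/3,1)$. Passing to the limit gives

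$$H(2H-1)(t-t')^{2H-2}\,\Lambda(t')\otimes\Lambda(t)=H'(2H'-1)(t-t')^{2H'-2}$$

as distributions on $(0,1/3)\times(2/3,1)$. Thus $(t-t')^{2(H'-H)}$ has rank one on this rectangle, and is a product of a function of $t'$ and a function of $t$. This is impossible, because

$$\partial_{t'}\partial_t\log(t-t')^{2(H'-H)}=2(H'-H)(t-t')^{-2}\ne0.$$

So (20) holds for some $k$, which completes the proof of Theorem 5.4.

## 7 Conclusions

We identified the infinite depth limit of FSNN training and determined all domination relations among Hurst exponents. The exponents in $(0,1/2]$ form a chain in which rougher noise is better. Each exponent above $1/2$ strictly dominates Brownian noise and is incomparable with every other exponent.

These results concern optimal training losses, with weight decay and a linearly parameterised diffusion. They do not assert that gradient descent finds the oscillating weights, and they do not rank test accuracies at a fixed depth. For $H>1/2$ and $\kappa=0$, Theorem 4.5 gives only the upper bound, which is all that Theorem 5.4 requires.
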